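\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Preconditioned Descent Algorithm Faster than $O(k^{-2})$ for Variational Inequalities of the Second Kind with the $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative solution of the variational inequality that describes Herschel--Bulkley and Bingham flow in a pipe, with flow index $1<p\le 2$, and of its Huber regularizations. We construct a descent algorithm whose preconditioners are Laplacians with a scalar weight, and we prove that it converges strongly in $W_0^{1,p}$ with no hypothesis on the iterates. On convex cross-sections, and for loads that include the constant ones, the energy error after $k$ linear solves is $O(k^{-2-1/p})$ up to logarithms. The constant is independent of the mesh and of the Huber parameter, and the unregularized problem is included. This improves on the exponent $2$ given by accelerated dual gradient methods and by interior point methods. On a mesh with $m$ triangles, about $m^{p/(2p+1)}\le m^{2/5}$ linear solves reach the accuracy of the discretization, in place of $m^{1/2}$.
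\end{abstract}

\section{Introduction}

A viscoplastic material moves rigidly wherever its stress stays below a threshold. Its steady flow through a pipe is a free boundary problem, described by a variational inequality of the second kind. For the Herschel--Bulkley law this inequality couples the $p$-Laplacian with the $L^1$-norm of the gradient. The range $1<p<2$ models shear-thinning materials, and $p=2$ is the Bingham fluid. The usual solvers reduce the problem to a sequence of linear elliptic problems, so it is natural to ask how many of these are needed.

Building on \cite{HLL}, Gonz\'alez-Andrade \cite{GA} smoothed the $L^1$-term with a Huber parameter $\gamma$ and minimized the resulting energy by a descent method preconditioned with a weighted Laplacian. The main theorem of \cite{GA} asserts global convergence in $W_0^{1,p}$ for $1<p<2$. It concerns a fixed finite $\gamma$ and gives no rate. It also assumes that the weighted spaces generated by the iterates all lie in one space $W_0^{1,q}$ with $q>p$.

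Several rates have been obtained since. For the $p$-Laplacian without yield stress, the relaxed Ka\v{c}anov iteration converges algebraically in function spaces \cite{DFTW}, and fast methods are available for $\ell_p$-regression \cite{AKPS}. Recent work on auxiliary gradient flows \cite{ZBDM} and lifted Newton methods \cite{DGSW} deals with power laws and regularized models. With a yield stress and no regularization, the best guarantees known to us are of two kinds. First, Treskatis, Moyers-Gonz\'alez and Price \cite{TMP} apply an accelerated gradient method to the dual problem. They obtain $O(k^{-2})$ for the dual energy and $O(k^{-1})$ for the velocity, in function spaces if $p=2$ and after discretization if $p<2$. This order is optimal for first-order methods on general smooth convex problems. Second, interior point methods \cite{Bleyer,Loisel,NN} need $O(m^{1/2})$ linear solves, up to logarithms, on a mesh with $m$ triangles. Linear elements have an energy error of about $1/m$, so this is again the order $k^{-2}$.

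In this paper we go beyond that order. We keep the scalar weighted Laplacians of \cite{GA}, but choose the weights and the steps differently. Our main result, Theorem \ref{th:main}, gives strong convergence for every $1<p\le2$ and every $\gamma\in(0,\infty]$, with no assumption on the iterates. On convex domains, for loads in $L^{p'}\cap W^{1,1}$, the approximation $u_k$ available after $k$ linear solves satisfies
\[
J_\gamma(u_k)-J_\gamma(u_\gamma)\le C\,\frac{\log^8k}{k^{2+1/p}},\qquad
\|u_k-u_\gamma\|_{W_0^{1,p}}\le C\,\frac{\log^4k}{k^{1+1/(2p)}}.
\]
Here $u_\gamma$ minimizes the energy $J_\gamma$, and $C$ does not depend on $\gamma$. The energy exponent is $5/2$ for a Bingham fluid and tends to $3$ as $p\to1$.

The construction uses several known ideas. Writing the energy as a minimum over weights underlies the Ka\v{c}anov method \cite{DFTW}, and duality gaps serve as error bounds in \cite{DS}. The acceleration is Nesterov's, in the form of averaging quadratic lower bounds \cite{DFR}. Raising the weight where the stress is too large is the width reduction of Christiano et al.\ \cite{CKMST}, extended to sums of norms in \cite{CMMP} and combined with a barrier for network flows by M\k{a}dry \cite{Madry}. Acceleration within a ball where the curvature is stable, and the damping of the momentum, come from \cite{ball,CHJJS}. For $\ell_1$- and $\ell_\infty$-regression such methods give about $m^{1/3}\epsilon^{-2/3}$ solves for accuracy $\epsilon$ \cite{ball,EV}, which is far more than $m^{1/2}$ when $\epsilon=1/m$. Our contribution is a regularization of the weight that combines these ideas with the convexity of the viscous term. The key estimate is Lemma \ref{lem:curv}.

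Section \ref{sec:prob} states the problem, reformulates it in terms of the fluidity, and proves an auxiliary approximation estimate. Section \ref{sec:alg} contains the algorithm and its convergence theory. Section \ref{sec:impl} discusses implementation, and Section \ref{sec:concl} lists the questions left open.

\section{Problem Statement and Approximation}\label{sec:prob}

Throughout, $\Omega\subset\mathbb{R}^2$ is a bounded Lipschitz polygon, $1<p\le2$, $p'=p/(p-1)$, $g>0$ and $f\in L^{p'}(\Omega)$. Curved boundaries are treated in Remark \ref{rem:curved}. Integrals are over $\Omega$ unless indicated, $\mathbf{L}^q:=L^q(\Omega)^2$, and $\|v\|_{W_0^{1,p}}:=\|\nabla v\|_{\mathbf{L}^p}$. The letter $C$ denotes constants that depend only on $p,g,f,\Omega$ and on the shape regularity of the meshes.

For $\gamma\in(0,\infty]$ define $\phi$ by $\phi(0)=0$ and $\phi'(s)=s^{p-1}+\min\{g,\gamma s\}$ for $s>0$. We consider
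\begin{equation}\label{eq:prob}
\min_{u\in W_0^{1,p}(\Omega)}J_\gamma(u):=\int\phi(|\nabla u|)-\int fu.
\end{equation}
For $\gamma<\infty$ this is the Huber-regularized problem of \cite{GA}. For $\gamma=\infty$ it is equivalent to the variational inequality
\[
\int|\nabla u|^{p-2}\nabla u\cdot\nabla(v-u)+g\int|\nabla v|-g\int|\nabla u|\ge\int f(v-u),\quad\forall v\in W_0^{1,p}(\Omega).
\]
The functional $J_\gamma$ is continuous, coercive and strictly convex, so it has a unique minimizer $u_\gamma$. The following lemma is standard.

\begin{lem}\label{lem:norm}
If $J_\gamma(v)\le0$, then $\|v-u_\gamma\|_{W_0^{1,p}}^2\le C\,(J_\gamma(v)-J_\gamma(u_\gamma))$.
\end{lem}
\begin{proof}
The Hessian of $|z|^p/p$ is at least $(p-1)|z|^{p-2}$, and the rest of $J_\gamma$ is convex. Hence
\[
J_\gamma(v)-J_\gamma(u_\gamma)\ge J_\gamma(v)+J_\gamma(u_\gamma)-2J_\gamma\Big(\frac{v+u_\gamma}2\Big)\ge\frac{p-1}4\int\frac{|\nabla(v-u_\gamma)|^2}{(|\nabla v|+|\nabla u_\gamma|)^{2-p}}.
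\]
The set $\{J_\gamma\le0\}$ is bounded in $W_0^{1,p}$ uniformly in $\gamma$, so H\"older's inequality gives the claim.
\end{proof}

\subsection{A Fluidity Characterization}

The fluidity, or inverse viscosity, at shear rate $s>0$ is $\eta(s):=s/\phi'(s)$. For $t>0$ and $\lambda\in\mathbb{R}$ set
\[
\chi(t):=\sup_{s\ge0}\Big\{\phi(s)-\frac{s^2}{2t}\Big\},\qquad\chi^*(\lambda):=\sup_{t>0}\{t\lambda-\chi(t)\}.
\]
The function $\chi^*$ is convex and nondecreasing. Let $I=(0,\infty)$ if $p<2$, and $I=(0,1)$ if $p=2$.

\begin{lem}\label{lem:chi}
The function $\chi$ is nonnegative, convex, and finite exactly on $I$. If $p=2$, then $\chi(t)\to\infty$ as $t\to1$. For $s>0$ we have $\phi'(s)^2/2\in\partial\chi(\eta(s))$. Except at one point at most, $\chi$ is $C^2$ near $t\in I$, and either $\chi'(t)=0$, or $t=\eta(s)$ with
\begin{equation}\label{eq:chi}
\chi'(t)=\tfrac12\phi'(s)^2,\qquad\chi''(t)\ge(p-1)s^{p-2}\phi'(s)^2.
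\end{equation}
Moreover, for $s,\rho\ge0$,
\begin{equation}\label{eq:young}
s\rho\le\phi(s)+\chi^*(\rho^2/2),\qquad0\le\chi^*(\rho^2/2)\le\rho^{p'}/p'.
\end{equation}
\end{lem}
\begin{proof}
The function $1/\eta(s)=s^{p-2}+\min\{g/s,\gamma\}$ is nonincreasing, and the derivative of $\phi(s)-s^2/(2t)$ is $s(1/\eta(s)-1/t)$. For $t=\eta(s)$ the supremum is therefore attained at $s$, and $\chi(\eta(s))=\phi(s)-s\phi'(s)/2$. If $p=2$, this tends to infinity with $s$.

If $p=2$ and $\gamma<\infty$, then $\eta=1/(1+\gamma)$ on $(0,g/\gamma]$, and $\chi=0$ on $(0,1/(1+\gamma)]$. Apart from this piece, $\eta$ is strictly increasing onto the rest of $I$, with $0<\eta'\le1/\phi'$ for $s\ne g/\gamma$. Differentiation gives $\chi'(\eta)=\phi'^2/2$ and $\chi''(\eta)=\phi'\phi''/\eta'$. This proves \eqref{eq:chi}, the convexity of $\chi$, and the assertion on $\partial\chi$.

For $t=\eta(s)$ we have $\phi(s)=s^2/(2t)+\chi(t)\ge s\rho-(t\rho^2/2-\chi(t))$. This is the first inequality in \eqref{eq:young}, and $s\to0$ gives the second. For the third, take $s=t\rho$ in the definition of $\chi(t)$ to get $t\rho^2/2-\chi(t)\le s\rho-s^p/p\le\rho^{p'}/p'$.
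\end{proof}

Let $\mathcal{T}$ be a triangulation of $\Omega$ with $m$ triangles of diameter at most $h$. Let $W_0^h\subset H_0^1(\Omega)$ be its space of continuous piecewise linear functions. The linear problems will be solved in an arbitrary closed subspace $V$ with
\[
W_0^h\subset V\subset H_0^1(\Omega).
\]
Thus $V=H_0^1(\Omega)$ gives a function space method, and $V=W_0^h$ a finite element method.

A \emph{weight} is a positive function that is constant on each triangle. For $\bq\in\mathbf{L}^2$, let $[\bq]$ be the function equal to $(|T|^{-1}\int_T|\bq|^2)^{1/2}$ on each $T\in\mathcal{T}$. For a weight $a$, put $\|\bq\|_a^2:=\int a|\bq|^2=\int a[\bq]^2$. The admissible stresses form the affine space
\[
\Sigma:=\Big\{\bq\in\mathbf{L}^2:\int\bq\cdot\nabla v=\int fv,\ \forall v\in V\Big\}.
\]
We write $\Sigma_0$ for the corresponding space with $f=0$. Given a weight $a$, let $u(a)\in V$ solve
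\begin{equation}\label{eq:lin}
\int a^{-1}\nabla u(a)\cdot\nabla v=\int fv,\quad\forall v\in V.
\end{equation}
A \emph{linear solve} is the solution of a problem of this form, with any right-hand side. Set $\bq(a):=\nabla u(a)/a\in\Sigma$ and $E(a):=\frac12\|\bq(a)\|_a^2$. By orthogonality,
\begin{equation}\label{eq:E}
\tfrac12\|\bq\|_a^2=E(a)+\tfrac12\|\bq-\bq(a)\|_a^2\quad(\bq\in\Sigma),\qquad E(a)=\max_{v\in V}\int\Big(fv-\frac{|\nabla v|^2}{2a}\Big).
\end{equation}
In particular, $E$ is nondecreasing and positively homogeneous. Finally, let $G(a):=\int\chi(a)-E(a)$.

\begin{prop}\label{prop:dual}
For every weight $a$ and every $\br\in\Sigma$,
\[
J_\gamma(u(a))-\min_{W_0^h}J_\gamma\le G(a)+\int\chi^*([\br]^2/2).
\]
\end{prop}
\begin{proof}
Since $\phi(s)\le s^2/(2a)+\chi(a)$, we have $J_\gamma(u(a))\le G(a)$. For $v\in W_0^h$, \eqref{eq:young} gives $\int fv\le\int[\br]\,|\nabla v|\le\int\phi(|\nabla v|)+\int\chi^*([\br]^2/2)$.
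\end{proof}

\subsection{An Approximation Estimate}

We need to know how fine $\mathcal{T}$ must be. The order below is the one found by Glowinski \cite{Glow} for Bingham flow in a disc. We give a proof because we need it for all $1<p\le2$ and uniformly in $\gamma$. The proof uses a weighted bound on second derivatives in the spirit of \cite{DaSc}, and two published facts.

\begin{itemize}
\item[(F1)] Let $\Omega$ be bounded and convex, and let $0<\nu\in C^1(0,\infty)$ satisfy $-1<\inf s\nu'/\nu\le\sup s\nu'/\nu<\infty$. If $u$ solves $-\dv(\nu(|\nabla u|)\nabla u)=f\in L^2(\Omega)$ with zero boundary values, then $\nu(|\nabla u|)\nabla u\in H^1(\Omega)^2$ \cite[Th.~2.3]{CM}.
\item[(F2)] If $\Omega$ is a polygon and $\sigma,\zeta\in H^1(\Omega)^2$ have zero tangential trace, then $\int\tr(D\sigma\,D\zeta)=\int\dv\sigma\,\dv\zeta$. See \cite[Sec.~4.3.1]{Gris} for $\sigma=\zeta$; the general case follows by polarization.
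\end{itemize}

\begin{prop}\label{prop:fe}
Let $\Omega$ be convex, $f\in L^{p'}(\Omega)\cap W^{1,1}(\Omega)$ and $h\le1/2$. Then
\[
\min_{W_0^h}J_\gamma-J_\gamma(u_\gamma)\le Ch^2|\log h|.
\]
\end{prop}
\begin{proof}
\emph{Step 1: smoothing.} Let $\omega=h^2$, $0<\epsilon\le\omega/2$ and $\nu=1/\eta$. Define
\[
\nu_\epsilon(s)=\epsilon+\frac1\epsilon\int_{s+\epsilon}^{s+2\epsilon}\nu(r)\,dr,\qquad\phi_\epsilon'(s)=s\nu_\epsilon(s),\qquad\phi_\epsilon(0)=0.
\]
Then $\nu_\epsilon$ is $C^1$, bounded and nonincreasing. Since $\nu(r)+s\nu'(r)\ge\phi''(r)$ for almost all $r\ge s$,
\begin{equation}\label{eq:phieps}
\epsilon+(p-1)(s+\omega)^{p-2}\le\phi_\epsilon''(s)\le\nu_\epsilon(s)\le\epsilon+s^{p-2}+g/s.
\end{equation}
Let $J^\epsilon$ be the energy with $\phi_\epsilon$ in place of $\phi$, and let $u\in H_0^1(\Omega)$ be its minimizer. Put $z=\nabla u$ and $S(z)=\nu_\epsilon(|z|)z$. Testing $-\dv S(z)=f$ with $u$ gives $\|z\|_{\mathbf{L}^p}\le C$. The map $S$ is bi-Lipschitz, so (F1) yields $H:=D^2u\in L^2$.

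\emph{Step 2: second derivatives.} Let $\beta\in C^1[0,\infty)$ be concave and increasing, with $\beta(0)=0$, and put $Z(z)=\beta(|z|)z/|z|$. The fields $S(z)$ and $Z(z)$ belong to $H^1$ and are normal to $\partial\Omega$. The matrices $DS$ and $DZ$ are symmetric, with smallest eigenvalues $\phi_\epsilon''(|z|)$ and $\beta'(|z|)$. Hence (F2) gives
\[
\int\phi_\epsilon''(|z|)\beta'(|z|)|H|^2\le\int\tr(DS\,H\,DZ\,H)=-\int f\dv Z(z).
\]
For $\beta(s)=s$, the Cauchy--Schwarz and H\"older inequalities give
\[
\int\phi_\epsilon''(|z|)|H|^2\le C\int f^2(|z|+\omega)^{2-p}\le C.
\]
For $\beta(s)=\log\frac{s+\omega}{\omega(s+1)}$ we have $|Z|\le|\log\omega|$. Integration by parts and the trace theorem then give $-\int f\dv Z(z)\le C\|f\|_{W^{1,1}}|\log\omega|$. For this $\beta$, considering $s\le1$ and $s\ge1$ separately, we find $(s+\omega)^{-1}\le C\phi_\epsilon''(s)(1+\beta'(s))$. Altogether,
\begin{equation}\label{eq:reg}
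\int\Big(\epsilon+(|z|+\omega)^{p-2}+(|z|+\omega)^{-1}\Big)|H|^2\le C|\log h|.
\end{equation}

\emph{Step 3: interpolation.} Let $u^h\in W_0^h$ be the nodal interpolant of $u$. Put $z_h=\nabla u^h$ and $\bar z=\max\{|z|,|z_h|\}$. As $\nu_\epsilon$ is nonincreasing and $s\nu_\epsilon(s)$ is increasing, $|S(z_h)-S(z)|\le2\nu_\epsilon(\bar z)|z_h-z|$. Convexity and the equation for $u$ therefore give
\begin{equation}\label{eq:interp}
J^\epsilon(u^h)-J^\epsilon(u)\le2\int\big(\epsilon+\bar z^{\,p-2}+g\bar z^{\,-1}\big)|z_h-z|^2.
\end{equation}
Fix $q\in\{1,p,2\}$ and a triangle $T$, and let $\langle\cdot\rangle$ denote the mean over $T$. Set $\alpha=\omega+\langle|z|\rangle$ and $X=h^2\langle(|z|+\omega)^{q-2}|H|^2\rangle$. We claim that
\begin{equation}\label{eq:local}
\langle\bar z^{\,q-2}|z_h-z|^2\rangle\le C(X+\omega^q).
\end{equation}
In the plane, $W^{2,1}(T)$ embeds in $C(\overline T)\cap H^1(T)$. The Bramble--Hilbert lemma and scaling give $\|z_h-z\|_{L^2(T)}\le C\|H\|_{L^1(T)}$. By the Cauchy--Schwarz and Jensen inequalities,
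\[
\langle|z_h-z|^2\rangle\le CX\alpha^{2-q}.
\]
If $|z_h|\ge\alpha/2$, this proves \eqref{eq:local}. Otherwise $\alpha/2\le\omega+\langle|z_h-z|\rangle\le\omega+CX^{1/2}\alpha^{1-q/2}$, so $\alpha^q\le C(X+\omega^q)$. Since $|z_h-z|\le2\bar z$, the left side of \eqref{eq:local} is then at most
\[
2\langle|z_h-z|^q\rangle\le C(X\alpha^{2-q})^{q/2}\le C(X+\alpha^q),
\]
and \eqref{eq:local} follows again.

By \eqref{eq:reg}--\eqref{eq:local}, $J^\epsilon(u^h)\le J^\epsilon(v)+Ch^2|\log h|$ for every $v\in C_c^\infty(\Omega)$. As $\epsilon\to0$, $\phi_\epsilon\to\phi$ locally uniformly, and \eqref{eq:phieps} keeps $u^h$ bounded in the finite-dimensional space $W_0^h$. Passing to the limit and taking the infimum over $v$ completes the proof.
\end{proof}

\section{A Preconditioned Descent Algorithm}\label{sec:alg}

The algorithm has two levels. The outer iteration keeps a weight $a$ and a stress $\br$ whose duality gap is $O(\delta)$, and reduces $\delta$ geometrically to a tolerance $\delta_*>0$. Each outer step calls an inner iteration, which solves a problem regularized around $a$.

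Let $\ell:=\log(2000m)$. We choose $\kappa\ge\max\{5\ell,4/(p-1)\}$, and then $n$ such that
\begin{equation}\label{eq:par}
n^2\ge1+\frac{6\ell|\Omega|(2g)^{p'}}{\delta_*}\Big(\frac{(p-1)\kappa}2\Big)^{1-p'},\qquad n\ge288\kappa^2,\qquad n^3\ge10\ell\kappa m.
\end{equation}
We set $L:=n^2$, $\tau:=1/(9n)$ and $N:=\lceil18n\ell\rceil$. Note that $L\ge4\kappa$ and $\kappa\tau\le1/4$. The first condition in \eqref{eq:par} favours a large $\kappa$ and the other two a small one. Their balance produces the exponent $2+1/p$.

\subsection{A Barrier Regularization Procedure}

Fix $\delta\ge\delta_*$ and a weight $a$ with values in $I$. Define the weight $\mu=\mu_\delta$ by $\mu|_T:=\frac\delta2\big(\frac1{|\Omega|}+\frac1{m|T|}\big)$. Then
\begin{equation}\label{eq:mu}
\int\mu=\delta,\qquad\mu\ge\frac\delta{2|\Omega|},\qquad\int_T\mu\ge\frac\delta{2m}.
\end{equation}
On each triangle we add to $\chi$ the strictly convex function
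\[
R(t):=\mu\left(\frac{(t/a)^{1+1/\ell}-1}{3(1+1/\ell)}-6\log\frac ta\right).
\]
Its derivatives are $R'=\frac\mu{3a}(t/a)^{1/\ell}-\frac{6\mu}t$ and $R''=\frac\mu{3\ell at}(t/a)^{1/\ell}+\frac{6\mu}{t^2}$. It satisfies
\begin{equation}\label{eq:R}
R(a)=0,\qquad R(t)\ge\mu\Big(\frac t{6a}-16\Big),\qquad R''(t)\ge\frac\mu{3\ell at},\qquad R'(t)\le\ell tR''(t).
\end{equation}
The second relation follows from Bernoulli's inequality and $6\log x\le x/6+15.6$. For the third, consider $t\ge a$ and $t\le a$ separately.

For weights $b$ with values in $I$, and for $\bq\in\mathbf{L}^2$, define
\begin{gather*}
Q_b(\bq):=\tfrac12\|\bq\|_{a+b}^2-\int(\chi+R)(b),\qquad\Phi(\bq):=\max_bQ_b(\bq),\\
F(b):=-\min_\Sigma Q_b=\int(\chi+R)(b)-E(a+b).
\end{gather*}
The inner iteration reduces the gap $\Gamma(\bx,b):=\Phi(\bx)+F(b)$, where $\bx\in\Sigma$. Clearly
\begin{equation}\label{eq:gap}
\Gamma(\bx,b)\ge\Phi(\bx)-Q_b(\bx)\ge0.
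\end{equation}

The maximization in $\Phi$ decouples over the triangles. For $\rho\ge0$, let $t_T(\rho)\in I$ be the unique solution of
\begin{equation}\label{eq:t}
\rho^2/2\in\partial\chi(t)+R'(t)\quad\text{on }T.
\end{equation}
The maximizing weight is $t(\bq)|_T:=t_T([\bq])$. By Lemma \ref{lem:chi}, $t_T$ is continuous, nondecreasing, and $C^1$ outside a finite set. Furthermore,
\begin{equation}\label{eq:varphi}
\Phi(\bq)=\sum_T|T|\,\varphi_T([\bq]),\qquad\text{where }\varphi_T'(\rho)=(a+t_T(\rho))\rho.
\end{equation}
The curvature of $\Phi$ will be measured by the weight $W(\bq)|_T:=W_T([\bq])$, on balls of radius $\sqrt\Delta$, where
\[
W_T(\rho):=La+\kappa t_T(\rho),\qquad\Delta:=\frac\delta{6\ell\kappa m}.
\]

\begin{lem}\label{lem:curv}
For $0\le\rho_1<\rho_2$ and every triangle $T$,
\begin{equation}\label{eq:stab}
\log\frac{W_T(\rho_2)}{W_T(\rho_1)}\le\Big(\frac{a|T|}\Delta\Big)^{1/2}(\rho_2-\rho_1),\qquad W_T(\rho_1)\ge\Big(\frac{\rho_1}{\rho_2}\Big)^\kappa W_T(\rho_2).
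\end{equation}
Moreover, if $\bq,\bd\in\mathbf{L}^2$ and $\|\bd\|_a^2\le\Delta$, then
\begin{equation}\label{eq:desc}
\Phi(\bq+\bd)\le\Phi(\bq)+\int(a+t(\bq))\,\bq\cdot\bd+\tfrac32\|\bd\|_{W(\bq)}^2.
\end{equation}
\end{lem}
\begin{proof}
We drop the index $T$. We first show that, outside a finite set,
\begin{equation}\label{eq:key}
a+t(\rho)+\rho t'(\rho)\le W(\rho).
\end{equation}
Either $t'=0$, and \eqref{eq:key} is trivial, or $t'=\rho/(\chi''+R'')$. In the latter case \eqref{eq:t} and \eqref{eq:R} give
\[
\rho t'=\frac{2\chi'+2R'}{\chi''+R''}\le Y+2\ell t,\qquad Y:=\frac{2\chi'}{\chi''+R''}.
\]
If $Y\ne0$, then $t=\eta(s)$ and \eqref{eq:chi} holds. Put $\kappa_1=(p-1)\kappa/2\ge2$. We distinguish two cases.

If $\phi'(s)\le\kappa_1s^{p-1}$, the viscous term supplies the curvature. Since $s=t\phi'(s)$,
\[
Y\le\frac{2\chi'}{\chi''}\le\frac{s^{2-p}}{p-1}=\frac{t\,\phi'(s)}{(p-1)s^{p-1}}\le\frac{\kappa t}2.
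\]
If $\phi'(s)>\kappa_1s^{p-1}$, the regularization supplies it. From $\phi'(s)\le g+s^{p-1}$ we get $\phi'(s)\le2g$ and $s\le(2g/\kappa_1)^{p'-1}$. By \eqref{eq:R}, \eqref{eq:mu} and the first condition in \eqref{eq:par},
\[
Y\le\frac{2\chi'}{R''}\le\frac{3\ell a\,s\phi'(s)}\mu\le\frac{6\ell|\Omega|(2g)^{p'}\kappa_1^{1-p'}}\delta\,a\le(L-1)a.
\]
As $1+2\ell\le\kappa/2$, \eqref{eq:key} holds in all cases.

From \eqref{eq:key} we obtain $\rho W'\le\kappa W$. Using also $t'\le\rho/R''$ and $\kappa t\le W$, we obtain
\[
(W')^2\le\kappa^2\frac{\rho t'}{R''}\le\kappa^2W\,\frac{3\ell at}\mu\le\frac{3\ell\kappa a}\mu W^2\le\frac{a|T|}\Delta W^2.
\]
Integrating these two inequalities gives \eqref{eq:stab}.

By \eqref{eq:varphi}, the gradient of $\Phi$ acts on $L^2(T)^2$ as the radial map $\bq\mapsto(a+t([\bq]))\bq$. Its radial and tangential derivatives are $a+t+\rho t'$ and $a+t$. By \eqref{eq:key} and the monotonicity of $W$, it is Lipschitz with constant $W(\rho)$ on the ball $[\bq]\le\rho$. Take $\rho=[\bq]+[\bd]$. Since $a|T|[\bd]^2\le\Delta$, \eqref{eq:stab} gives $W(\rho)\le3W([\bq])$, and \eqref{eq:desc} follows.
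\end{proof}

\subsection{The Inner Iteration}

The preconditioner is the Laplacian with coefficient $1/B$, where $B=a+b$. Steps 1 and 3 below make sure that a descent step is taken only when $LB$ controls the curvature.

\begin{algorithm}\label{alg:inner}
Given $a$, $\delta$ and $\br\in\Sigma$, initialize $\bx=\br$ and $b=a$. Repeat $N$ times:
\begin{enumerate}
\item Replace $b$ by $\max\{b,\ \kappa t(\bx)/L-a\}$, and set $B=a+b$.
\item Compute $\bz=\bq(B)$ from \eqref{eq:lin}, and set $\by=(1-\tau)\bx+\tau\bz$.
\item If $W(\by)>6LB$ on some triangles, replace $b$ by $b+B$ on those triangles and skip steps 4 and 5.
\item Find $w\in V$ such that
\[
\int B^{-1}\nabla w\cdot\nabla v=\int B^{-1}(a+t(\by))\,\by\cdot\nabla v,\quad\forall v\in V,
\]
and set $\bd=B^{-1}\big(\nabla w-(a+t(\by))\by\big)$.
\item Let $\theta\in(0,1]$ be the largest number with $4\theta\tau^2\|\bd\|_B\le\sqrt\Delta$. Replace $\bx$ and $b$ by
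\[
\bx^+=(1-\theta)\bx+\theta(\by+4\theta\tau^2\bd),\qquad b^+=(1-\theta\tau)b+\theta\tau\,t(\by).
\]
\end{enumerate}
\end{algorithm}

In step 4, $\bd$ is the preconditioned steepest descent direction of $\Phi$ at $\by$. Indeed, $\bd\in\Sigma_0$ and
\begin{equation}\label{eq:d}
\int(a+t(\by))\,\by\cdot\bq=-\int B\,\bd\cdot\bq,\quad\forall\bq\in\Sigma_0.
\end{equation}
In particular, $\bx$ stays in $\Sigma$.

\begin{prop}\label{prop:inner}
If $\Gamma(\br,a)\le68\delta$, then each pass of Algorithm \ref{alg:inner} multiplies $\Gamma(\bx,b)$ by at most $1-\tau/2$. The output satisfies $\Gamma(\bx,b)\le\delta/(2m)$.
\end{prop}
\begin{proof}
Let $\Gamma_0\le68\delta$ be the gap before a pass, $\Gamma_1$ the gap after step 1, and $\Gamma_2$ the gap at the end of the pass.

\emph{Step 1 costs little.} Write $t=t(\bx)$, and let $\mathcal{S}$ be the union of the triangles on which $b$ changes. On $\mathcal{S}$ we have $W(\bx)\le2\kappa t$, and both the old and the new value of $b$ are at most $\kappa t/L\le t/4$. The convex function $\chi+R$ has the subgradient $[\bx]^2/2$ at $t$, and $E$ is nondecreasing. Hence
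\[
\Gamma_1-\Gamma_0\le\frac\kappa{2L}\int_{\mathcal{S}}t[\bx]^2.
\]
Let $T\subset\mathcal{S}$ and $(1-\frac1{4\kappa})[\bx]\le\rho\le[\bx]$. By \eqref{eq:stab}, $W_T(\rho)\ge\frac34W(\bx)$, and therefore $t_T(\rho)\ge t/2$. For the old value of $b$, the function
\[
\rho\mapsto\varphi_T(\rho)-\tfrac12(a+b)\rho^2+(\chi+R)(b)
\]
is nonnegative. On this interval its derivative is $(t_T(\rho)-b)\rho\ge t\rho/4$. Its value at $[\bx]$ is thus at least $t[\bx]^2/(32\kappa)$. Summing and using \eqref{eq:gap}, we get $\int_{\mathcal{S}}t[\bx]^2\le32\kappa\Gamma_0$. The second condition in \eqref{eq:par} now yields
\begin{equation}\label{eq:G1}
\Gamma_1\le(1+16\kappa^2/L)\Gamma_0\le(1+\tau/2)\Gamma_0\le69\delta.
\end{equation}
After step 1 we have $W(\bx)\le2LB$ everywhere.

\emph{Progress in step 3.} Suppose that $\mathcal{B}=\{W(\by)>6LB\}$ is nonempty. On each $T\subset\mathcal{B}$ we have $W(\by)>3W(\bx)$, so \eqref{eq:stab} implies
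\[
a|T|([\by]-[\bx])^2\ge\Delta,\qquad[\by]-[\bx]\ge(1-3^{-1/\kappa})[\by]\ge\frac{[\by]}{2\kappa}.
\]
Since $\tau[\bz]\ge[\by]-[\bx]$ and $\kappa\tau\le1/4$, it follows that $B|T|[\bz]^2\ge\Delta/\tau^2$ and $[\bz]\ge2[\by]$. Also $\kappa t(\by)>5LB$, so $b+B\le t(\by)$. Thus, on $\mathcal{B}$,
\[
(\chi+R)(b+B)-(\chi+R)(b)\le\tfrac12B[\by]^2\le\tfrac18B[\bz]^2.
\]
Step 3 doubles $B$ on $\mathcal{B}$. Taking $v=u(B)$ in the maximum in \eqref{eq:E} shows that $E$ increases by at least $\frac14\int_{\mathcal{B}}B[\bz]^2$. Therefore
\begin{equation}\label{eq:G2a}
\Gamma_2\le\Gamma_1-\frac18\int_{\mathcal{B}}B[\bz]^2\le\Gamma_1-\frac\Delta{8\tau^2}.
\end{equation}

\emph{Progress in steps 4 and 5.} Now $W(\by)\le6LB$ everywhere. Put $\alpha=\theta\tau$ and $\beta=4\theta\tau^2$. Then $\|\beta\bd\|_a^2\le\Delta$ and $9L\beta\le1/2$. By \eqref{eq:desc} and \eqref{eq:d},
\[
\Phi(\by+\beta\bd)\le\Phi(\by)-(\beta-9L\beta^2)\|\bd\|_B^2\le\Phi(\by)-\tfrac\beta2\|\bd\|_B^2.
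\]
The convexity of $\Phi$ gives
\begin{equation}\label{eq:up}
\Phi(\bx^+)\le(1-\theta)\Phi(\bx)+\theta\Phi(\by)-2\alpha^2\|\bd\|_B^2.
\end{equation}
Let $\Lambda(\bq)=\Phi(\by)+\int(a+t(\by))\,\by\cdot(\bq-\by)$. This is the tangent at $\by$ of both $\Phi$ and $Q_{t(\by)}$, so it lies below both. By the definition of $\by$,
\[
\tau\Lambda(\bz)=\Phi(\by)-(1-\tau)\Lambda(\bx)\ge\Phi(\by)-(1-\tau)\Phi(\bx).
\]
Since $Q_b$ is concave in $b$, \eqref{eq:E} and \eqref{eq:d} give, for all $\bq\in\Sigma$,
\begin{align*}
Q_{b^+}(\bq)&\ge(1-\alpha)\Big(\tfrac12\|\bq-\bz\|_B^2-F(b)\Big)+\alpha\Big(\Lambda(\bz)-\int B\,\bd\cdot(\bq-\bz)\Big)\\
&\ge-(1-\alpha)F(b)+\alpha\Lambda(\bz)-\alpha^2\|\bd\|_B^2.
\end{align*}
The last line uses $\alpha\le1/2$. Hence
\[
F(b^+)\le(1-\alpha)F(b)-\theta\Phi(\by)+(\theta-\alpha)\Phi(\bx)+\alpha^2\|\bd\|_B^2.
\]
Adding \eqref{eq:up}, we obtain
\begin{equation}\label{eq:G2b}
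\Gamma_2\le(1-\alpha)\Gamma_1-\alpha^2\|\bd\|_B^2.
\end{equation}
If $\theta=1$, then $\alpha=\tau$. If $\theta<1$, then $\alpha^2\|\bd\|_B^2=\Delta/(16\tau^2)$.

\emph{Conclusion.} The third condition in \eqref{eq:par} gives $\Delta/(16\tau^2)\ge69\tau\delta\ge\tau\Gamma_1$. By \eqref{eq:G2a} and \eqref{eq:G2b}, $\Gamma_2\le(1-\tau)\Gamma_1$ in every case. With \eqref{eq:G1}, $\Gamma_2\le(1-\tau/2)\Gamma_0$. After $N$ passes the gap is at most $68\delta e^{-\ell}\le\delta/(2m)$.
\end{proof}

\subsection{The Outer Iteration}

To restart the inner iteration with a small gap, the stress must keep a margin $\mu_\delta/a$, which is large where the fluidity is small. We therefore monitor
\[
P(a,\br,\delta):=G(a)+\int\chi^*\Big(\frac{[\br]^2}2+\frac{\mu_\delta}a\Big).
\]
Since $\chi^*$ is nondecreasing, $P$ dominates the error bound of Proposition \ref{prop:dual}.

As initial stress we take $\br_0=(-\int_{-\infty}^{x_1}f(s,x_2)\,ds,\,0)$, with $f$ extended by zero. Then $\br_0\in\Sigma\cap\mathbf{L}^{p'}$. Any other element of this set would do, and its norm enters the cost only through a logarithm.

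\begin{algorithm}\label{alg:outer}
Initialize $\br=\br_0$ and $\delta=\delta_0:=\delta_*+2^{p'}\|\br_0\|_{\mathbf{L}^{p'}}^{p'}$. On each triangle, solve $s\phi'(s)=4\mu_{\delta_0}$ and set $a=\eta(s)$.
\begin{enumerate}
\item If $\delta\le\delta_*$, return $u(a)$ and STOP.
\item Compute $(\bx,b)$ by Algorithm \ref{alg:inner}.
\item Replace $(a,\br,\delta)$ by $(a^+,\br^+,\delta^+):=\big(\frac{a+b}2,\frac{\br+\bx}2,\frac34\delta\big)$, and go to step 1.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:outer}
Throughout Algorithm \ref{alg:outer}, $P(a,\br,\delta)\le26\delta$.
\end{prop}
\begin{proof}
Initially $2\mu/a=\phi'(s)^2/2\in\partial\chi(a)$, so $\chi(a)+\chi^*(2\mu/a)=2\mu$. Convexity, \eqref{eq:young} and Jensen's inequality give
\[
P\le\int\Big(\chi(a)+\tfrac12\chi^*(2\mu/a)+\tfrac12\chi^*([\br_0]^2)\Big)\le3\delta_0.
\]

Assume now that $P(a,\br,\delta)\le26\delta$. We have $F(a)=\int\chi(a)-2E(a)$. Applying $c[\br]^2/2\le\chi(c)+\chi^*([\br]^2/2)$ to an arbitrary weight $c$ and to $a$, we get
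\begin{equation}\label{eq:star}
Q_c(\br)+F(a)\le2G(a)+2\int\chi^*([\br]^2/2)-\int R(c)\le52\delta-\int R(c).
\end{equation}
By \eqref{eq:R}, this implies $\Gamma(\br,a)\le68\delta$. Proposition \ref{prop:inner} shows that the output $(\bx,b)$ has gap $\Gamma\le\delta/(2m)$.

Next, we compare $a$, $b$ and $t:=t(\bx)$. In \eqref{eq:gap}, use the convexity of $\chi$ and of the power term in $R$, and keep only the contribution of the logarithm. This gives
\[
\Gamma\ge\int\Big((\chi+R)(b)-(\chi+R)(t)-(b-t)\frac{[\bx]^2}2\Big)\ge6\int\mu\Big(\frac bt-1-\log\frac bt\Big).
\]
By \eqref{eq:mu}, the last bracket is at most $1/6$ on every triangle. Hence $t/2\le b\le2t$. Furthermore,
\[
Q_b(\br)+F(a)\ge-F(b)-\Phi(\bx)\ge-\delta,
\]
so \eqref{eq:star} gives $\int R(b)\le53\delta$. By \eqref{eq:R}, $\int\mu b/a\le414\delta$, and by \eqref{eq:mu}, $b/a\le828m$. Thus $t/a\le e^\ell$ and $(t/a)^{1/\ell}\le3$. We conclude that
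\begin{equation}\label{eq:Rp}
-bR'(t)\le12\mu,\qquad R'(t)\le\frac\mu a-\frac{3\mu}b\le\frac\mu a-\frac{3\mu}{2a^+}.
\end{equation}

Let $\lambda=[\bx]^2/2-R'(t)\in\partial\chi(t)$. The convexity of $R$ gives $R(t)-tR'(t)\le R(b)-bR'(t)$. Therefore
\[
\int\chi^*(\lambda)=\Phi(\bx)-\tfrac12\|\bx\|_a^2+\int\big(R(t)-tR'(t)\big)\le\Phi(\bx)-E(a)+\int R(b)+12\delta.
\]
The convexity of $\chi$ and the homogeneity of $E$ give $2G(a^+)\le\int\chi(a)+F(b)-\int R(b)$. Adding the two inequalities,
\[
2G(a^+)+\int\chi^*(\lambda)\le G(a)+13\delta.
\]
Finally, \eqref{eq:Rp} and $[\br^+]^2\le([\br]^2+[\bx]^2)/2$ imply
\[
\frac{[\br^+]^2}2+\frac{\mu_{\delta^+}}{a^+}\le\frac12\lambda+\frac12\Big(\frac{[\br]^2}2+\frac\mu a\Big).
\]
Since $\chi^*$ is convex and nondecreasing, $2P(a^+,\br^+,\delta^+)\le P(a,\br,\delta)+13\delta\le39\delta=52\delta^+$.
\end{proof}

\begin{thm}\label{th:mesh}
Let $\gamma\in(0,\infty]$, let $\mathcal{T}$ be any triangulation with $m$ triangles, and let $M\ge m$. Choose
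\[
\delta_*=\ell/M,\qquad\kappa=\max\big\{5\ell,\ 4/(p-1),\ M^{(p-1)/(2p+1)}\big\},
\]
and the smallest $n$ allowed by \eqref{eq:par}. Then Algorithm \ref{alg:outer} returns $u\in V$ with
\[
J_\gamma(u)\le\min_{W_0^h}J_\gamma+26\,\ell/M
\]
after at most $CM^{p/(2p+1)}\log^{7/3}(2000M)$ linear solves. Here $C$ depends only on $p$, $g$, $\Omega$ and $\|f\|_{L^{p'}}$.
\end{thm}
\begin{proof}
The error bound follows from Propositions \ref{prop:dual} and \ref{prop:outer}. Put $A=M^{p/(2p+1)}$. The number $\kappa$ is comparable to $M^{(p-1)/(2p+1)}$. Since $p'-1=1/(p-1)$ and $2(p-1)\le p$,
\[
M\kappa^{1-p'}\le A^2,\qquad\kappa^2\le CA,\qquad\kappa m\le CA^3.
\]
Hence $n\le C\ell^{1/3}A$. An outer step uses at most $2N\le C\ell^{4/3}A$ linear solves. There are $\lceil\log(\delta_0/\delta_*)/\log(4/3)\rceil\le C\log(2000M)$ outer steps, and one more solve produces $u(a)$.
\end{proof}

\subsection{Convergence in Function Spaces}

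Let $\mathcal{T}_0,\mathcal{T}_1,\dots$ be the uniform refinements of a fixed triangulation, with $m_j=4^jm_0$ triangles and mesh sizes $h_j=2^{-j}h_0$. We run Algorithm \ref{alg:outer} on these meshes in turn, with the parameters of Theorem \ref{th:mesh} and $M=m_j$. Each run may use any admissible space $V$, for instance $H_0^1(\Omega)$ or $W_0^{h_j}$. Let $u_k$ have the least energy among $0$ and the outputs produced within the first $k$ linear solves.

\begin{thm}\label{th:main}
Let $1<p\le2$, $\gamma\in(0,\infty]$ and $f\in L^{p'}(\Omega)$.
\begin{itemize}
\item[(i)] The energies $J_\gamma(u_k)$ are nonincreasing, and $u_k\to u_\gamma$ strongly in $W_0^{1,p}(\Omega)$.
\item[(ii)] If $\Omega$ is convex and $f\in W^{1,1}(\Omega)$, then for all $k\ge2$,
\[
J_\gamma(u_k)-J_\gamma(u_\gamma)\le C\,\frac{\log^8k}{k^{2+1/p}},\qquad
\|u_k-u_\gamma\|_{W_0^{1,p}}\le C\,\frac{\log^4k}{k^{1+1/(2p)}}.
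\]
The constant $C$ depends only on $p,g,f,\Omega$ and $\mathcal{T}_0$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\ell_j=\log(2000m_j)$. By Theorem \ref{th:mesh} and a geometric sum, the runs on $\mathcal{T}_0,\dots,\mathcal{T}_j$ together use at most $K_j:=C_1m_j^{p/(2p+1)}\ell_j^{7/3}$ solves, for some constant $C_1\ge1$. Thus
\begin{equation}\label{eq:level}
J_\gamma(u_k)\le\min_{W_0^{h_j}}J_\gamma+26\,\ell_j/m_j\qquad\text{for }k\ge K_j.
\end{equation}
The spaces $W_0^{h_j}$ are nested, their union is dense in $W_0^{1,p}(\Omega)$, and $J_\gamma$ is continuous. Hence $J_\gamma(u_k)\to J_\gamma(u_\gamma)$, and Lemma \ref{lem:norm} gives (i).

For (ii), it suffices to consider large $k$, because $J_\gamma(u_k)-J_\gamma(u_\gamma)\le-J_\gamma(u_\gamma)\le C$. Choose $j$ with $K_j\le k<K_{j+1}$. Then $\ell_j\le C\log k$ and $k\le CK_j$, so that
\[
m_j^{-1}\le C\big(\ell_j^{7/3}/k\big)^{2+1/p}\le Ck^{-2-1/p}\log^7k.
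\]
By \eqref{eq:level} and Proposition \ref{prop:fe}, $J_\gamma(u_k)-J_\gamma(u_\gamma)\le C\ell_j/m_j$. This proves the first estimate, and Lemma \ref{lem:norm} gives the second.
\end{proof}

\section{Implementation Issues}\label{sec:impl}

A pass of Algorithm \ref{alg:inner} requires at most two linear solves, both with the same symmetric positive definite operator. The remaining work is local: the monotone scalar equation \eqref{eq:t} is solved twice per triangle. No line search is needed. If $V=W_0^h$, we may replace $\br_0$ by its mean on each triangle, and then all stresses are piecewise constant. The quantity $P$ is computable and gives a guaranteed stopping criterion.

\begin{rem}[Mesh independence]
Suppose that the discrete problem on a fixed mesh $\mathcal{T}_i$ is to be solved. For the $j$-th run use $\mathcal{T}_{\min\{i,j\}}$, with $M=m_j$ and $V=W_0^{h_i}$. Under the hypotheses of Theorem \ref{th:main}(ii), each output has energy at most $\min_{W_0^{h_i}}J_\gamma+C\ell_j/m_j$. The same proof then bounds $J_\gamma(u_k)-\min_{W_0^{h_i}}J_\gamma$ by $Ck^{-2-1/p}\log^8k$, with $C$ independent of $i$ and $\gamma$.
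\end{rem}

\begin{rem}[Curved pipes]\label{rem:curved}
Let $\Omega\ni0$ be convex with $C^2$ boundary. We run the algorithm on quasi-uniform triangulations of inscribed convex polygons $\Omega^h\supset\vartheta\Omega$, where $\vartheta=1-Ch^2$, and extend the outputs by zero. The function $\vartheta u_\gamma(\cdot/\vartheta)$ belongs to $W_0^{1,p}(\Omega^h)$. Its gradient energy is no larger than that of $u_\gamma$, and it differs from $u_\gamma$ by $O(h^2)$ in $L^p$. So the change of domain costs $O(h^2)$ in energy. The Poincar\'e and trace constants used in Proposition \ref{prop:fe} are uniform over these polygons. Theorem \ref{th:main} therefore remains valid, in particular for a circular pipe.
\end{rem}

\section{Conclusions}\label{sec:concl}

For $1<p\le2$, descent with scalar weighted Laplacians can be arranged to converge in $W_0^{1,p}$ without the assumption made in \cite{GA}, and without Huber smoothing. On convex domains its energy error is $O(k^{-2-1/p})$ up to logarithms, uniformly in the mesh and in $\gamma$.

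These results concern Algorithm \ref{alg:outer}, not the line search iteration of \cite{GA}. They assume that the linear problems and the scalar equations are solved exactly. The constants in \eqref{eq:par} are large, we report no computations, and practical performance remains to be tested. For a fixed finite $\gamma$, faster rates with $\gamma$-dependent constants can hold; for example, gradient descent converges linearly when $p=2$. We do not know whether $2+1/p$ is the best exponent that is uniform in $\gamma$. The case $p>2$ is not covered, since the fluidity is then no longer monotone in the shear rate.

\end{document}
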